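# A Short Convergence Proof for the Quasi-Newton Method in Set Optimization with Finitely Many Vector-Valued Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghosh, Anshika, Yao and Zhao proposed a quasi-Newton method for set optimization and stated that its regular accumulation points are stationary. We give a short, self-contained proof of this theorem. The proof passes to the limit in one inequality and then identifies the limiting index sets by counting. It needs only first derivatives, one of the two regularity conditions, and local bounds on the Hessian approximations. These bounds follow from properties used in the original proof, and the theorem is false without some such condition. We also separate two readings of the theorem. With the positive stopping tolerance of the original algorithm, it holds as printed, because an infinite run has no accumulation point. With zero tolerance, it holds for stationarity as defined by Bouza, Quintana and Tammer, and an example shows that strong stationarity can fail.

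## 1. Introduction

Consider the set optimization problem

$$
\preceq^l\text{-}\min_{x\in\mathbb R^n}\ F(x),\qquad F(x)=\{f^1(x),\dots,f^p(x)\}\subset\mathbb R^m, \tag{SOP}
$$

where $A\preceq^l A'$ means $A'\subseteq A+K$ for a given ordering cone $K$. Such problems arise from vector optimization with finitely many uncertain scenarios.

Bouza, Quintana and Tammer [1] introduced a steepest descent method for (SOP), along with partition sets, stationary points and regular points. Newton [4] and quasi-Newton [5] versions followed. Conjugate gradient [6] and proximal gradient [11] methods have since been analyzed without a regularity assumption. Our subject is the global convergence of the quasi-Newton method, which is the main theorem of Ghosh, Anshika, Yao and Zhao [5, Theorem 5.3].

The proof in [5] follows the plan of [1]. It characterizes stationarity through the optimal value of the direction subproblem, establishes descent in the set order, sums the decreases, and treats positive and vanishing limiting step lengths separately. It also imports a lemma on partition sets from [1], where a five-part analysis of active indices precedes it. For a single vector-valued function, the variable metric proof of Chen, Li and Yang [2, Theorem 1] has the same two cases. That proof also takes limits of the matrices and uses duality to show that the direction is continuous.

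The proof given here is more direct. The chosen direction is at least as good for the subproblem as any other vector. We record this as one inequality, (4) below, which contains neither the matrices nor the optimal value. Its limit shows both that the directions tend to zero and that no descent direction remains. A counting argument replaces the analysis of active indices. The only outside facts needed are the elementary properties of the Gerstewitz function.

Several ingredients are borrowed. The merit function is that of [1, 5]. Using one Armijo step on a whole neighbourhood is a classical idea; see Polak [10]. Two-sided matrix bounds are standard, as in [2]. The limiting step in our counting lemma also occurs in the proof of [1, Lemma 3.4].

Section 2 fixes the notation, and Section 3 recalls the stationarity concepts. Section 4 states the method and the hypothesis on its matrices. Section 5 proves the theorem. Section 6 shows by examples where its limits lie, and Section 7 concludes.

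## 2. Preliminaries and Definitions

The following notation is in force.

- $[p]=\{1,\dots,p\}$, $|A|$ is the cardinality of $A$, and $\|\cdot\|$ is the Euclidean norm.
- $K\subset\mathbb R^m$ is a closed, convex, pointed cone, and $e\in\operatorname{int}K$ is fixed.
- $y\preceq z$ means $z-y\in K$, and $y\prec z$ means $z-y\in\operatorname{int}K$.
- $\operatorname{Min}(A,K)$ is the set of $\preceq$-minimal elements of $A$.
- $\operatorname{WMin}(A,K)$ is the set of $z\in A$ such that no $y\in A$ satisfies $y\prec z$.
- $\nabla f^i(x)^\top u\in\mathbb R^m$ is the derivative of $f^i$ at $x$ in the direction $u$.

**Proposition 2.1** (See [7, Section 5.2]). *The Gerstewitz function $\mathcal G_e(y)=\min\{t\in\mathbb R: y\preceq te\}$ is continuous, sublinear and nondecreasing with respect to $\preceq$. Moreover, $\mathcal G_e(y+te)=\mathcal G_e(y)+t$, and $\mathcal G_e(y)<0$ if and only if $y\prec0$.*

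**Assumption 2.2.** The functions $f^1,\dots,f^p:\mathbb R^n\to\mathbb R^m$ are continuously differentiable.

In [5] they are twice continuously differentiable.

## 3. Optimality Conditions for Set-Valued Mappings

**Definition 3.1** (Partition set [1]). Put $w(x)=|\operatorname{Min}(F(x),K)|$. The partition set $P_x$ consists of all $a\subseteq[p]$ for which $i\mapsto f^i(x)$ is a bijection from $a$ onto $\operatorname{Min}(F(x),K)$.

In [1, 5] these index sets are written as tuples, whose order plays no role. Every element of a finite ordered set lies above a minimal element. Hence, for each $a\in P_x$,

$$
\text{for every } l\in[p] \text{ there is } i\in a \text{ with } f^i(x)\preceq f^l(x). \tag{1}
$$

For a nonempty $a\subseteq[p]$, define

$$
\psi_a(x,u)=\max_{i\in a}\mathcal G_e\big(\nabla f^i(x)^\top u\big).
$$

This function is continuous in $(x,u)$ and positively homogeneous in $u$. It is negative exactly when $\nabla f^i(x)^\top u\prec0$ for all $i\in a$.

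**Definition 3.2** (Stationary points [1, Definition 3.6 and Proposition 3.9]). Let $\emptyset\ne Q\subseteq P_{\bar x}$. The point $\bar x$ is *stationary with respect to $Q$* if

$$
\psi_b(\bar x,v)\ge0\qquad\text{for all } b\in Q \text{ and } v\in\mathbb R^n. \tag{2}
$$

It is *stationary* if this holds for some such $Q$, and *strongly stationary* if it holds for $Q=P_{\bar x}$.

Definition 3.5 of [5] cites [1], but the property it calls stationarity is strong stationarity. Corollary 5.4 addresses both notions.

## 4. Quasi-Newton Method for (SOP)

At iteration $k$, the function $f^i$ has a Hessian approximation $B^i_k$, consisting of one symmetric matrix for each component. Thus $u^\top B^i_ku\in\mathbb R^m$.

**Algorithm 1** (See [5]).

1. Choose $x_0\in\mathbb R^n$, $\beta,\nu\in(0,1)$, $\varepsilon\ge0$, and positive definite approximations $B^i_0$. Set $k=0$.
2. Find a minimizer $(a^k,u_k)$ over $P_{x_k}\times\mathbb R^n$ of
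$$
\xi_k(a,u)=\max_{i\in a}\mathcal G_e\big(\nabla f^i(x_k)^\top u+\tfrac12u^\top B^i_ku\big).
$$
3. Stop if $\|u_k\|<\varepsilon$ or $u_k=0$.
4. Let $t_k$ be the largest $t\in\{1,\nu,\nu^2,\dots\}$ such that
$$
f^i(x_k+tu_k)\preceq f^i(x_k)+\beta t\,\nabla f^i(x_k)^\top u_k\qquad\text{for all } i\in a^k.
$$
5. Set $x_{k+1}=x_k+t_ku_k$, compute $B^i_{k+1}$ by the BFGS update, increase $k$ by one, and return to Step 2.

The algorithm in [5] has $\varepsilon>0$. We also allow $\varepsilon=0$, as is usual in asymptotic analysis. The update enters the proof only through the following bounds.

**Assumption 4.1.** For every bounded $W\subset\mathbb R^n$ there are constants $0<\rho\le M$ such that, whenever $x_k\in W$,

$$
\rho\|u\|^2e\preceq u^\top B^i_ku\preceq M\|u\|^2e\qquad\text{for all } i\in[p],\ u\in\mathbb R^n. \tag{3}
$$

*Remark 1.* This assumption is absent from the statement of [5, Theorem 5.3], but it follows from what is used to prove that theorem. There $B^i_k=B^i(x_k)$, the forms satisfy $u^\top B^i(x)u\in\operatorname{int}K$ for $u\neq0$ (proof of Lemma 3.9), and each $B^i$ is taken to be continuous (proof of Theorem 4.4, which bounds the directions). The vectors $u^\top B^i(x)u$ with $i\in[p]$, $x\in\operatorname{cl}W$ and $\|u\|=1$ then form a compact subset of $\operatorname{int}K$. Such a set lies between $\rho e$ and $Me$ for small $\rho$ and large $M$, which gives (3). Remark 2 explains why some hypothesis on the matrices is unavoidable.

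Write $d_k=\psi_{a^k}(x_k,u_k)$. Step 2 gives $\xi_k(a^k,u_k)\le\xi_k(b,v)$. Bound the left side from below and the right side from above, using (3) and Proposition 2.1. For $x_k\in W$, this yields

$$
d_k+\tfrac\rho2\|u_k\|^2\le\psi_b(x_k,v)+\tfrac M2\|v\|^2\qquad\text{for all } b\in P_{x_k},\ v\in\mathbb R^n. \tag{4}
$$

Taking $W=\{x_k\}$ and $v=0$ shows that $d_k<0$ whenever $u_k\ne0$.

**Lemma 4.2.** *If $\psi_a(\bar x,\bar u)<0$, there is $\tau\in\{1,\nu,\nu^2,\dots\}$ such that*

$$
f^i(x+\tau u)\prec f^i(x)+\beta\tau\,\nabla f^i(x)^\top u
$$

*for all $i\in a$ and all $(x,u)$ near $(\bar x,\bar u)$.*

*Proof.* For each $i\in a$, as $t\downarrow0$,

$$
\frac{f^i(\bar x+t\bar u)-f^i(\bar x)}{t}-\beta\,\nabla f^i(\bar x)^\top\bar u\ \longrightarrow\ (1-\beta)\nabla f^i(\bar x)^\top\bar u\in-\operatorname{int}K .
$$

So a sufficiently small power $\tau$ of $\nu$ satisfies all the strict inequalities at $(\bar x,\bar u)$. With $\tau$ fixed, they persist nearby by continuity. ∎

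In particular, Step 4 is well defined. So is Step 2, because $P_{x_k}$ is finite and nonempty, and each $\xi_k(a,\cdot)$ is continuous and, by (3), coercive.

## 5. Convergence Analysis

**Definition 5.1** (Regular point [1]). A point $\bar x$ is *regular* if

1. $\operatorname{Min}(F(\bar x),K)=\operatorname{WMin}(F(\bar x),K)$, and
2. $w$ is constant near $\bar x$.

We use only the second condition, and only through the next lemma.

**Lemma 5.2.** *Suppose that $z_k\to\bar x$, that $b\in P_{z_k}$ for all $k$, and that $|b|\le w(\bar x)$. Then $b\in P_{\bar x}$.*

*Proof.* Let $f^l(\bar x)$ be a minimal element of $F(\bar x)$. By (1), some $i\in b$ satisfies $f^i(z_k)\preceq f^l(z_k)$ for infinitely many $k$. Since $K$ is closed, $f^i(\bar x)\preceq f^l(\bar x)$, and minimality forces equality. Thus the image of $b$ under $i\mapsto f^i(\bar x)$ contains all $w(\bar x)$ minimal elements. As $|b|\le w(\bar x)$, this map is a bijection onto them. ∎

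Let $\bar x$ be an accumulation point of the iterates. Only finitely many partition sets are possible, so there are an infinite set $\mathcal N\subseteq\mathbb N$ and a nonempty family $Q$ such that

$$
x_k\to\bar x\ \text{ along }\mathcal N,\qquad P_{x_k}=Q\ \text{ for all } k\in\mathcal N. \tag{5}
$$

**Theorem 5.3.** *Let Assumptions 2.2 and 4.1 hold. Let $\{x_k\}$ be an infinite sequence produced by Algorithm 1 with $\varepsilon\ge0$, and let $\bar x$, $\mathcal N$ and $Q$ satisfy (5). Then:*

*(i) $\liminf_{k\in\mathcal N}\|u_k\|=0$, and (2) holds.*

*(ii) If $\bar x$ is regular, then $Q\subseteq P_{\bar x}$, and $\bar x$ is stationary with respect to $Q$.*

*Proof.* Consider the continuous function $\varsigma(x)=\min_{i\in[p]}\mathcal G_e(f^i(x))$. By (1), the minimum at $x_k$ is attained at some $i\in a^k$. Applying $\mathcal G_e$ to the inequality of Step 4 for this $i$ gives

$$
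\varsigma(x_{k+1})\le\mathcal G_e\big(f^i(x_{k+1})\big)\le\varsigma(x_k)+\beta t_kd_k\le\varsigma(x_k).
$$

The monotone sequence $\{\varsigma(x_k)\}$ has a subsequence tending to $\varsigma(\bar x)$, so it converges. Hence $t_kd_k\to0$.

Now take $\rho$ and $M$ for the bounded set $W=\{x_k:k\in\mathcal N\}$. By continuity and homogeneity of the finitely many functions $\psi_a$, there is a constant $C$ with $-d_k\le C\|u_k\|$ for $k\in\mathcal N$. Then (4) with $v=0$ gives $\|u_k\|\le2C/\rho$. After shrinking $\mathcal N$, we may therefore assume that $a^k=a$ is constant and $u_k\to\bar u$ along $\mathcal N$. It follows that $d_k\to\psi_a(\bar x,\bar u)\le0$.

If this limit were negative, Lemma 4.2 would give $t_k\ge\tau>0$ for all large $k\in\mathcal N$, contradicting $t_kd_k\to0$. So $d_k\to0$ along $\mathcal N$, and the limit of (4) is

$$
\tfrac\rho2\|\bar u\|^2\le\psi_b(\bar x,v)+\tfrac M2\|v\|^2\qquad\text{for all } b\in Q,\ v\in\mathbb R^n .
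$$

Taking $v=0$ gives $\bar u=0$. Replacing $v$ by $sv$, dividing by $s>0$ and letting $s\downarrow0$ gives $\psi_b(\bar x,v)\ge0$. This proves (i).

If $\bar x$ is regular, each $b\in Q$ has $|b|=w(x_k)=w(\bar x)$ for large $k\in\mathcal N$. Lemma 5.2 gives $b\in P_{\bar x}$, which proves (ii). ∎

**Corollary 5.4** (Cf. [5, Theorem 5.3]). *Under Assumptions 2.2 and 4.1, every regular accumulation point $\bar x$ of an infinite sequence produced by Algorithm 1 is stationary. It is strongly stationary in each of the following situations:*

*(a) $\varepsilon>0$, as in [5].*

*(b) $P_{x_k}=P_{\bar x}$ along a subsequence tending to $\bar x$. This is automatic if each minimal element of $F(\bar x)$ is attained by only one index.*

*Proof.* Stationarity is Theorem 5.3(ii). In (a), an infinite run has $\|u_k\|\ge\varepsilon$ for all $k$. By Theorem 5.3(i), it has no accumulation point, regular or otherwise, so the assertion holds vacuously. In (b), apply Theorem 5.3(ii) with $Q=P_{\bar x}$. If each minimal element has only one index, then $|P_{\bar x}|=1$, and $\emptyset\ne Q\subseteq P_{\bar x}$ forces $Q=P_{\bar x}$. ∎

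Case (a) is the statement printed in [5]. Its practical content is that, with a positive tolerance, the method either stops or has $\|x_k\|\to\infty$.

## 6. Examples

Both examples use $n=1$, $K=\mathbb R^m_+$, $e=(1,\dots,1)^\top$, and

$$
\varepsilon=0,\qquad \beta=\tfrac23,\qquad \nu=\tfrac12,\qquad x_0=\tfrac12 .
$$

Every component has the form $h(x)=\frac12x^2+cx+c'$ with $c\in\{0,1\}$. We start from the exact Hessians, which equal $1$ and are preserved by the BFGS update. Assumption 4.1 therefore holds.

At $x>0$ and in the direction $u=-x$, the Armijo inequality for $h$ reads

$$
-tx(x+c)+\tfrac12t^2x^2\le-\tfrac23\,tx(x+c),\qquad\text{that is,}\qquad t\le\tfrac23\Big(1+\frac cx\Big).
$$

Thus Step 4 returns $t=\frac12$ whenever one of the selected components has $c=0$.

**Example 6.1** (Strong stationarity can fail when $\varepsilon=0$). Let $m=1$, so that every point is regular, and take

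$$
f^1(x)=\tfrac12x^2,\qquad f^2(x)=\tfrac12x^2+x .
$$

For $x>0$ we have $P_x=\{\{1\}\}$, and the direction is $-x$. Hence $x_k=2^{-k-1}\to0$. At the limit, $P_0=\{\{1\},\{2\}\}$ and $\psi_{\{2\}}(0,-1)=-1$. So $0$ is stationary with respect to $Q=\{\{1\}\}$, but it is not strongly stationary.

The optimal value in Step 2 is $-x^2/2$ for $x>0$ and $-1/2$ at $x=0$. Its continuity, asserted in [5, Proposition 4.1], therefore fails as well.

**Example 6.2** (Regularity cannot be omitted when $\varepsilon=0$). Let $m=2$ and

$$
f^1(x)=\big(\tfrac12x^2,\ \tfrac12x^2+1\big)^\top,\qquad f^2(x)=\big(\tfrac12x^2+x,\ \tfrac12x^2+x\big)^\top .
$$

For $0<x<1$ the two values are incomparable, so $P_x=\{\{1,2\}\}$. Step 2 minimizes $\max\{xu,(x+1)u\}+\frac12u^2$ and returns $u=-x$. Again $x_k=2^{-k-1}\to0$. This time $P_0=\{\{2\}\}$ and $\psi_{\{2\}}(0,-1)=-1$, so $0$ is not stationary. Here $w$ drops from $2$ to $1$ at the limit.

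*Remark 2.* Assumption 4.1 cannot simply be deleted, even when $\varepsilon>0$. For $p=m=1$, every point is regular and Algorithm 1 is the classical BFGS method with backtracking. Dai [3] and Mascarenhas [8] construct twice continuously differentiable functions on which, for a small Armijo constant, this method always accepts the unit step and cycles asymptotically through the vertices of a polygon. None of the vertices is a critical point. The steps stay bounded away from zero, so a small positive tolerance never stops the run. These constructions are not used in our proofs.

## 7. Conclusion

The convergence theorem of [5] follows from inequality (4), a locally uniform Armijo step, and a count of minimal elements. The proof does not need second derivatives, continuity of the Hessian approximations, or equality of the minimal and weakly minimal sets. It applies to any update satisfying Assumption 4.1. In particular, the choice $u^\top B^i_ku=\|u\|^2e$ covers the steepest descent method of [1].

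Example 6.1 shows that guaranteeing strong stationarity at zero tolerance requires a further hypothesis or a different algorithm. A similar gap occurs in difference-of-convex programming, where Pang, Razaviyayn and Alvarado [9] close it by also examining nearly active indices. It would be natural to try that device for (SOP).
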